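\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\begin{document}
\title{Self-Tuning Distributed RISE Control for Global Exponential Multi-Agent Target Tracking Without Known Uncertainty Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A self-tuning Robust Integral of the Sign of the Error (RISE) controller is developed for target tracking by heterogeneous second-order nonlinear agents on a fixed, connected, undirected graph with at least one pinned agent. The existing exponential RISE result for this problem is semi-global, and its gains are computed from uncertainty bounds and graph eigenvalues. The developed controller needs neither, and it admits unknown configuration-dependent inertia matrices. The dynamics are assumed to be twice continuously differentiable, uniformly in time. The disturbances and the target trajectory are assumed to be bounded together with two and four derivatives, respectively. Given exact one-hop measurements of relative position and velocity, the errors converge exponentially from every initial condition at a user-selected rate, and the bounds on the position and velocity errors do not depend on the uncertainty. The inputs are bounded and Lipschitz in time. The gains converge to constants that grow at most linearly with the disturbance bound, which is the best possible order.
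\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{arget} tracking requires a network of agents to follow a moving object that only some of them can observe. The target is often noncooperative, the agent models are uncertain, and no agent knows the whole network. Controllers for this task should therefore rely on local information, both when they are run and when they are tuned.

The Robust Integral of the Sign of the Error (RISE) method \cite{Xian} rejects smooth time-varying disturbances exactly with an input of bounded rate. Its analysis rests on a $P$-function, which is non-negative when the signum gain exceeds a bound on the uncertainty. A refined $P$-function established exponential convergence in \cite{Patil}, and an output feedback version for a single system appeared recently in \cite{PatilOFB}. For networks, asymptotic synchronization of Euler--Lagrange agents was obtained with 2-hop information in \cite{Klotz}.

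The closest work is that of Nino, Patil, Edwards, and Dixon \cite{Nino}, who placed the graph interaction matrix in the Lyapunov function to obtain exponential tracking with one-hop information. Their theorem is semi-global. Its signum gain is computed from known bounds on the uncertainty, its linear gains depend on eigenvalues of the interaction matrix, and the input gain of each agent must be known. Self-tuning RISE laws \cite{Bidikli} and related network designs \cite{Feng} adapt the gains online, but guarantee only asymptotic convergence. An exponential guarantee for adaptive RISE is identified as an open challenge in \cite[Footnote 2]{Nino}.

Other methods provide part of what is sought. Funnel and prescribed performance control \cite{Funnel,PPC} and barrier-function sliding mode control \cite{Obeid} confine the error to a chosen neighborhood without uncertainty bounds. Funnels that shrink to zero yield exact tracking \cite{LeeTrenn,LeeEdge}, but their effective proportional gain grows without bound. In \cite{Gkesoulis}, a non-vanishing funnel is combined with RISE feedback for a single-input system. Convergence to zero is asymptotic and requires plant-dependent gains. Distributed high-order sliding mode algorithms converge in finite time \cite{Aldana}, given a known derivative bound and gains tuned to the graph.

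In this paper, exponential convergence is established for a self-tuning distributed RISE controller. As in \cite{Bidikli}, the signum gain is the sum of an instantaneous term and an integral term. Both terms are driven by the ratio of the error to a decaying envelope, which borrows the barrier gains of \cite{Funnel,Obeid} and the exponentially weighted adaptation of \cite{IlchmannOwens}. The ratio enters only through the gains. The difficulty is to show that these gains stay bounded while the envelope vanishes. The usual RISE argument does not apply, because some gains may remain too small to dominate the uncertainty and the $P$-function may be negative. The key step is an integral estimate for the directions of motion on which the large gains do not act.

For a fixed, connected, undirected graph with a pinned agent, exact relative measurements, and the smoothness and boundedness conditions in Assumptions \ref{as:agents} and \ref{as:target}, the contributions are: (1) global exponential tracking at any selected rate, with design constants that are independent of the dynamics, the disturbances, and the graph; (2) Lipschitz inputs and convergent gains whose limits have optimal order in the disturbance bound; and (3) a one-hop implementation that admits unknown configuration-dependent inertia matrices. An estimate of the form given in \cite{Nino} is recovered when the initial gains happen to be large enough.

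\section{Preliminaries}

\subsection{Notation}

Let $[M]\triangleq\{1,\ldots,M\}$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and the 1-norm is written $\|\cdot\|_{1}$. The stack of the vectors $x_{i}$ is $(x_{i})_{i}$, the element-wise product is $\odot$, and $\sgn$ acts element-wise. The Moore--Penrose inverse of a matrix $A$ is $A^{+}$. A function of $(x,t)$ is of class $\mathtt{C}_{b}^{k}$ if its partial derivatives of orders $0,\ldots,k$ are continuous and are bounded on $\mathcal{K}\times[0,\infty)$ for every compact set $\mathcal{K}$.

\subsection{Nonsmooth Analysis}

Solutions are understood in the sense of Filippov. For a measurable, locally bounded vector field on an open set of times and states, a solution exists from every initial point. A maximal solution whose interval of existence is bounded leaves every compact subset of that set \cite[Sec. 7]{Filippov}. A solution defined on $[t_{0},\infty)$ is called complete.

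The regularized signum $K[\sgn](x)$ equals $\{\sgn(x)\}$ for $x\neq0$ and $[-1,1]$ for $x=0$. An absolutely continuous scalar function $x$ satisfies $\dot{x}=0$ almost everywhere (a.e.) on its zero set. Hence, for every selection $\sigma(t)\in K[\sgn](x(t))$,
\begin{equation}
\sigma x=|x|,\qquad\ddt|x|\stackrel{\mathrm{a.e.}}{=}\sigma\dot{x}.\label{eq:chain}
\end{equation}
All subsequent differential relations are understood to hold a.e.

\subsection{Algebraic Graph Theory}

The agents are the vertices $\mathcal{V}\triangleq[N]$ of a fixed undirected graph $G$, with neighbor sets $\mathcal{N}_{i}$, edge weights $a_{ij}=a_{ji}>0$, and weighted Laplacian $L$. The target is vertex $0$. Agent $i$ is pinned, written $b_{i}=1$, if it senses the target, and $b_{i}=0$ otherwise. The graph $\overline{G}$ is obtained by joining each pinned agent to vertex $0$, and its neighbor sets are $\overline{\mathcal{N}}_{i}$. The interaction matrix is $\mathcal{H}\triangleq(L+\diag\{b_{1},\ldots,b_{N}\})\otimes I_{n}$.

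\section{Problem Formulation}

\subsection{System Dynamics}

Agent $i\in\mathcal{V}$ is modeled as
\begin{equation}
M_{i}(q_{i},t)\ddot{q}_{i}=f_{i}(q_{i},\dot{q}_{i},t)+g_{i}(q_{i},\dot{q}_{i},t)u_{i}+d_{i}(t),\label{eq:agent}
\end{equation}
where $q_{i}\in\mathbb{R}^{n}$ is the position and $u_{i}\in\mathbb{R}^{m_{i}}$ is the input. The inertia $M_{i}$, the drift $f_{i}$, the disturbance $d_{i}$, and the target position $q_{0}(t)\in\mathbb{R}^{n}$ are unknown. The value of $g_{i}\in\mathbb{R}^{n\times m_{i}}$ is available to agent $i$, but the effective input gain $M_{i}^{-1}g_{i}$ is not.

\begin{assumption}\label{as:agents}
The functions $M_{i}$ and $f_{i}$ are of class $\mathtt{C}_{b}^{2}$. The matrix $M_{i}$ is symmetric and positive definite, and $M_{i}^{-1}$ is of class $\mathtt{C}_{b}^{0}$. The matrix $g_{i}$ has full row rank, and $g_{i}^{+}$ is of class $\mathtt{C}_{b}^{1}$. The disturbance $d\triangleq(d_{i})_{i}$ is twice continuously differentiable, and $\|d\|,\|\dot{d}\|,\|\ddot{d}\|\leq\overline{d}$ for some constant $\overline{d}$.
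\end{assumption}

\begin{assumption}\label{as:target}
The trajectory $q_{0}$ and its first four derivatives are continuous and bounded.
\end{assumption}

\begin{assumption}\label{as:graph}
The graph $G$ is connected, and at least one agent is pinned.
\end{assumption}

None of the bounds in these assumptions is known to the agents. The model of \cite{Nino} is the case $M_{i}\equiv I_{n}$, and the target model used there yields Assumption \ref{as:target} after two differentiations. Fully actuated Euler--Lagrange agents correspond to $g_{i}\equiv I_{n}$. For such agents, the controller uses no model information and no absolute state measurement.

\subsection{Control Objective}

Agent $i$ measures $q_{ij}\triangleq q_{j}-q_{i}$ and $\dot{q}_{ij}$ for $j\in\overline{\mathcal{N}}_{i}$. Its tracking error and neighborhood error are
\[
e_{i}\triangleq q_{0}-q_{i},\qquad\eta_{i}\triangleq b_{i}e_{i}+\sum_{j\in\mathcal{N}_{i}}a_{ij}q_{ij},
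\]
so that $(\eta_{i})_{i}=\mathcal{H}e$ for $e\triangleq(e_{i})_{i}$. The user selects a rate $\mu>0$ and a continuously differentiable envelope $\rho:[t_{0},\infty)\to(0,1]$ such that
\begin{equation}
\rho(t_{0})=1,\qquad\lambda(t)\triangleq-\frac{\dot{\rho}(t)}{\rho(t)}\in[0,\mu].\label{eq:rho}
\end{equation}
The principal choice is $\rho(t)=\mathrm{e}^{-\mu(t-t_{0})}$. The objective is to drive $e$ and $\dot{e}$ to zero within a constant multiple of $\rho$, using convergent gains and bounded Lipschitz inputs.

\section{Control Design}

The agents share $t_{0}$, $\rho$, and design constants that satisfy
\begin{equation}
k_{1}>\mu,\quad k_{3}>0,\quad k_{2}>\mu+k_{3},\quad k_{4}\geq1,\quad\varepsilon>0.\label{eq:gains}
\end{equation}
Agent $i$ forms local errors $s_{ij}\in\mathbb{R}^{n}$, $j\in\mathcal{S}_{i}$. All agents use the same one of the following two forms.
\begin{itemize}
\item \emph{Edge form:} $\mathcal{S}_{i}\triangleq\overline{\mathcal{N}}_{i}$ and $s_{ij}\triangleq\dot{q}_{ij}+k_{1}q_{ij}$.
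\item \emph{Node form,} used only if $M_{i}\equiv I_{n}$ for all $i$: $\mathcal{S}_{i}\triangleq\{i\}$ and $s_{ii}\triangleq\dot{\eta}_{i}+k_{1}\eta_{i}$.
\end{itemize}
The node form has the same signum argument as \cite{Nino}. The edge form applies the nonlinearity to each link separately, as in \cite{ChenCaoRen,LeeEdge}. The control input is designed as
\begin{align}
u_{i}&=g_{i}^{+}v_{i},\qquad v_{i}\triangleq\hat{\nu}_{i}+\sum_{j\in\mathcal{S}_{i}}\kappa_{ij}\odot s_{ij},\label{eq:u}\\
\dot{\hat{\nu}}_{i}&=\sum_{j\in\mathcal{S}_{i}}\big((k_{2}\kappa_{ij}-\dot{\kappa}_{ij})\odot s_{ij}+\beta_{ij}\odot\sgn(s_{ij})\big),\label{eq:nu}
\end{align}
where $\hat{\nu}_{i}(t_{0})$ is arbitrary. For each scalar entry $s_{\ell}$ of $s_{ij}$, the corresponding entries $\kappa_{\ell}$ and $\beta_{\ell}$ of $\kappa_{ij}$ and $\beta_{ij}$ are generated by
\begin{align}
\xi_{\ell}&\triangleq\frac{|s_{\ell}|}{w_{\ell}\rho}, & w_{\ell}&\triangleq2|s_{\ell}(t_{0})|+\varepsilon,\label{eq:xi}\\
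\beta_{\ell}&\triangleq\kappa_{\ell}+\psi(\xi_{\ell}), & \psi(\xi)&\triangleq\frac{\xi}{(1-\xi)^{3}},\label{eq:beta}\\
\dot{\kappa}_{\ell}&=k_{3}\frac{\beta_{\ell}\xi_{\ell}}{\kappa_{\ell}}, & \kappa_{\ell}(t_{0})&=k_{4}.\label{eq:kappa}
\end{align}
No controller state is exchanged between agents.

The closed loop is defined on the open set where $\xi_{\ell}<1$ and $\kappa_{\ell}>0$ for all $\ell$. Every initial condition lies in this set, since $\xi_{\ell}(t_{0})<\frac{1}{2}$. Let $\mathcal{I}\triangleq[t_{0},t_{1})$ be the interval of existence of a maximal solution. On $\mathcal{I}$, (\ref{eq:beta}) and (\ref{eq:kappa}) give
\begin{equation}
\beta_{\ell}\geq\kappa_{\ell}\geq k_{4}\geq1,\qquad k_{3}\xi_{\ell}\leq\dot{\kappa}_{\ell}\leq k_{3}\beta_{\ell}.\label{eq:basic}
\end{equation}

In the edge form, neighboring agents have $s_{ji}=-s_{ij}$. Their gains solve the same locally Lipschitz equation (\ref{eq:kappa}) and therefore coincide, so only one orientation of each edge is retained in the analysis. Edges to the target are oriented as $(i,0)$. In either form, let $s,\xi,\kappa,\beta\in\mathbb{R}^{p}$ stack the retained entries, and let $u$, $v$, and $\hat{\nu}$ stack the agent variables. Define the filtered errors
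\begin{equation}
r_{1}\triangleq\dot{e}+k_{1}e,\qquad r_{2}\triangleq\dot{r}_{1}+k_{2}r_{1},\label{eq:r}
\end{equation}
and the concatenated state $z\triangleq[e^{\top}\;r_{1}^{\top}\;r_{2}^{\top}]^{\top}$. Like the state used in \cite{Nino}, $z$ is an invertible linear function of $(e,\dot{e},\ddot{e})$.

The two forms share one ensemble representation. For the node form, let $\mathcal{D}\triangleq\mathcal{T}\triangleq\mathcal{H}$. For the edge form, let $\mathcal{T}\triangleq I_{nN}$, and let $\mathcal{D}$ map $(x_{i})_{i\in\mathcal{V}}$ to the stack of the differences $x_{i}-x_{j}$ over the oriented edges $(i,j)$ of $\overline{G}$, where $x_{0}\triangleq0$. In both cases, let $\mathcal{M}\triangleq\mathcal{T}\diag\{M_{1},\ldots,M_{N}\}$. Then
\[
s=\mathcal{D}r_{1},\qquad\zeta\triangleq\dot{s}+k_{2}s=\mathcal{D}r_{2}.
\]
The closed-loop vector field is affine in $\sgn(s)$ with continuous coefficients. Hence, along any solution, there are measurable selections $\sigma_{\ell}\in K[\sgn](s_{\ell})$ for which (\ref{eq:u}) and (\ref{eq:nu}) yield
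\begin{equation}
\mathcal{T}\dot{v}=\mathcal{D}^{\top}(\kappa\odot\zeta+\beta\odot\sigma).\label{eq:vdot}
\end{equation}
Since $g_{i}g_{i}^{+}=I_{n}$, substituting (\ref{eq:agent}) into (\ref{eq:r}) gives
\begin{equation}
\mathcal{M}r_{2}=F(e,\dot{e},t)-\mathcal{T}(d+v),\label{eq:Mr}
\end{equation}
where
\[
F\triangleq\mathcal{T}\big(M_{i}(\ddot{q}_{0}+(k_{1}+k_{2})\dot{e}_{i}+k_{1}k_{2}e_{i})-f_{i}\big)_{i},
\]
and $M_{i}$ and $f_{i}$ are evaluated at $q_{i}=q_{0}-e_{i}$ and $\dot{q}_{i}=\dot{q}_{0}-\dot{e}_{i}$. By Assumptions \ref{as:agents} and \ref{as:target}, $F$ is of class $\mathtt{C}_{b}^{2}$. Thus, $r_{2}$ is locally absolutely continuous, and differentiating (\ref{eq:Mr}) yields the closed-loop error system
\begin{equation}
\ddt(\mathcal{M}r_{2})=h_{B}+\widetilde{h}-\mathcal{D}^{\top}(\kappa\odot\zeta+\beta\odot\sigma),\label{eq:closed}
\end{equation}
where $h_{B}\triangleq\partial_{t}F(0,0,t)-\mathcal{T}\dot{d}$ and $\widetilde{h}\triangleq\ddt F(e,\dot{e},t)-\partial_{t}F(0,0,t)$.

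For the remainder of the analysis, fix an arbitrary $R>0$ and a maximal solution with $\|e(t_{0})\|+\|\dot{e}(t_{0})\|\leq R$. The controller does not depend on $R$. Define
\begin{align}
\chi&\triangleq k_{4}+\overline{d}+\|\hat{\nu}(t_{0})\|,\label{eq:chi}\\
\overline{r}&\triangleq\|\mathcal{D}^{+}\|\big(2\|s(t_{0})\|+\varepsilon\sqrt{p}\big),\label{eq:rbar}
\end{align}
and $y\triangleq\|e\|+\|r_{1}\|$. The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend only on $R$, the graph, the dimensions, $k_{1},k_{2},k_{3},\mu,\varepsilon$, and the bounds on $M_{i}$, $M_{i}^{-1}$, $f_{i}$, $g_{i}^{+}$, and $q_{0}$ in Assumptions \ref{as:agents} and \ref{as:target}. They do not depend on $t_{0}$, $t$, $\overline{d}$, $k_{4}$, or $\hat{\nu}(t_{0})$. In particular, $\varepsilon\leq w_{\ell}\leq C$. Three supporting lemmas precede the stability analysis.

\begin{lem}\label{lem:rank}
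The matrix $\mathcal{D}$ has full column rank, $\mathcal{T}$ is invertible, and $\mathcal{M}$ is symmetric and positive definite.
\end{lem}
\begin{IEEEproof}
In the edge form, $\mathcal{D}x=0$ implies $x_{i}=x_{j}$ on every edge of the connected graph $\overline{G}$. Since $x_{0}=0$, it follows that $x=0$. The quadratic form $x^{\top}\mathcal{H}x$ is a positively weighted sum of the terms $\|x_{i}-x_{j}\|^{2}$ over the same edges, so $\mathcal{H}=\mathcal{H}^{\top}$ is positive definite. Finally, $\mathcal{M}$ is either $\diag\{M_{1},\ldots,M_{N}\}$ or $\mathcal{H}$.
\end{IEEEproof}

\begin{lem}\label{lem:apriori}
For all $t\in\mathcal{I}$,
\begin{equation}
\|r_{1}\|\leq\overline{r}\rho,\qquad\|e\|\leq\max\Big\{\|e(t_{0})\|,\frac{\overline{r}}{k_{1}-\mu}\Big\}\rho.\label{eq:envelope}
\end{equation}
Moreover,
\begin{equation}
y\leq C\rho,\qquad\int_{t_{0}}^{t}\frac{y}{\rho}\,\mathrm{d}\tau\leq C\|\kappa(t)\|.\label{eq:y}
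\end{equation}
\end{lem}
\begin{IEEEproof}
The bound on $r_{1}$ follows from $r_{1}=\mathcal{D}^{+}s$ and $|s_{\ell}|<w_{\ell}\rho$. Using (\ref{eq:rho}) and $\dot{e}=r_{1}-k_{1}e$ yields
\begin{equation}
\ddt\frac{\|e\|}{\rho}\leq-(k_{1}-\mu)\frac{\|e\|}{\rho}+\frac{\|r_{1}\|}{\rho}.\label{eq:edot}
\end{equation}
The comparison lemma gives the bound on $e$, and hence $y\leq C\rho$. By (\ref{eq:basic}), $\|r_{1}\|/\rho\leq C\sum_{\ell}\xi_{\ell}\leq C\sum_{\ell}\dot{\kappa}_{\ell}$, so the integral of $\|r_{1}\|/\rho$ is at most $C\|\kappa(t)\|$. Integrating (\ref{eq:edot}) and using $\|\kappa\|\geq1$ gives the same bound for the integral of $\|e\|/\rho$.
\end{IEEEproof}

\begin{lem}\label{lem:h}
On $\mathcal{I}$, $cI_{nN}\preceq\mathcal{M}\preceq CI_{nN}$, $\|\dot{\mathcal{M}}\|\leq C$, $\|F\|\leq C$, and
\[
\|h_{B}\|+\|\dot{h}_{B}\|\leq C(1+\overline{d}),\qquad\|\widetilde{h}\|\leq C(y+\|r_{2}\|).
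\]
\end{lem}
\begin{IEEEproof}
By Lemma \ref{lem:apriori} and Assumption \ref{as:target}, the signals $e$, $\dot{e}$, $q_{i}$, and $\dot{q}_{i}$ are bounded by $C$. The bounds on $\mathcal{M}$, $F$, $h_{B}$, and $\dot{h}_{B}$ follow from Assumption \ref{as:agents} and the $\mathtt{C}_{b}^{2}$ property of $F$. The bound on $\dot{\mathcal{M}}$ follows because $\dot{M}_{i}$ depends only on $(q_{i},\dot{q}_{i},t)$. Finally,
\[
\widetilde{h}=\partial_{e}F\,\dot{e}+\partial_{\dot{e}}F\,\ddot{e}+\partial_{t}F(e,\dot{e},t)-\partial_{t}F(0,0,t).
\]
The mean value theorem bounds the last difference by $C(\|e\|+\|\dot{e}\|)$, and $\dot{e}$ and $\ddot{e}$ are linear in $z$.
\end{IEEEproof}

\section{Stability Analysis}

Lemma \ref{lem:apriori} applies only while the solution exists, and it does not bound the gains. To close this gap, a $P$-function is designed as
\begin{equation}
P\triangleq\sum_{\ell\in[p]}\big(\kappa_{\ell}|s_{\ell}|+w_{\ell}\rho\Psi(\xi_{\ell})\big)-r_{1}^{\top}h_{B},\label{eq:P}
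\end{equation}
where
\[
\Psi(\xi)\triangleq\int_{0}^{\xi}\psi(x)\,\mathrm{d}x=\frac{1}{2}\Big(\frac{\xi}{1-\xi}\Big)^{2}.
\]
The first and last terms of (\ref{eq:P}) follow \cite{Patil,Nino}. The middle term is the potential of the instantaneous part of the signum gain. No gain condition is imposed to make $P$ non-negative. Let $k_{0}\triangleq k_{2}-\mu-k_{3}$, which is positive by (\ref{eq:gains}).

\begin{prop}\label{prop:P}
On $\mathcal{I}$, the $P$-function satisfies $P/\rho\geq\varepsilon\sum_{\ell}\Psi(\xi_{\ell})-C\chi$ and
\begin{align}
\rho\ddt\frac{P}{\rho}&\leq\zeta^{\top}(\beta\odot\sigma)-r_{2}^{\top}h_{B}\nonumber\\
&\quad-k_{0}\sum_{\ell}\beta_{\ell}|s_{\ell}|+C(1+\overline{d})\|r_{1}\|.\label{eq:Pdot}
\end{align}
\end{prop}
\begin{IEEEproof}
By (\ref{eq:xi}),
\[
\frac{P}{\rho}=\sum_{\ell}w_{\ell}\big(\kappa_{\ell}\xi_{\ell}+\Psi(\xi_{\ell})\big)-\frac{r_{1}^{\top}h_{B}}{\rho},
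\]
and the lower bound follows from Lemmas \ref{lem:apriori} and \ref{lem:h}. By (\ref{eq:chain}) and (\ref{eq:rho}), $\rho w_{\ell}\dot{\xi}_{\ell}=\sigma_{\ell}\zeta_{\ell}-(k_{2}-\lambda)|s_{\ell}|$. Using $\kappa_{\ell}+\Psi'(\xi_{\ell})=\beta_{\ell}$ and $\dot{r}_{1}=r_{2}-k_{2}r_{1}$ yields
\begin{align*}
\rho\ddt\frac{P}{\rho}&=\sum_{\ell}\big(\beta_{\ell}\sigma_{\ell}\zeta_{\ell}-(k_{2}-\lambda)\beta_{\ell}|s_{\ell}|+\dot{\kappa}_{\ell}|s_{\ell}|\big)\\
&\quad-r_{2}^{\top}h_{B}+(k_{2}-\lambda)r_{1}^{\top}h_{B}-r_{1}^{\top}\dot{h}_{B}.
\end{align*}
Applying $0\leq\lambda\leq\mu$, $\dot{\kappa}_{\ell}\leq k_{3}\beta_{\ell}$, and Lemma \ref{lem:h} gives (\ref{eq:Pdot}).
\end{IEEEproof}

Consider the normalized Lyapunov-like function
\begin{equation}
V\triangleq\frac{1}{\rho}\Big(\frac{1}{2}r_{2}^{\top}\mathcal{M}r_{2}+P\Big),\label{eq:V}
\end{equation}
and the quantities
\begin{align*}
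J(t)&\triangleq\int_{t_{0}}^{t}\frac{\|r_{2}\|^{2}}{\rho}\,\mathrm{d}\tau,\\
Q(t)&\triangleq\|\kappa(t)\|^{2}+\int_{t_{0}}^{t}\frac{1}{\rho}\sum_{\ell}\kappa_{\ell}\zeta_{\ell}^{2}\,\mathrm{d}\tau\\
&\quad+\max_{[t_{0},t]}\Big(\frac{\|r_{2}\|^{2}}{\rho}+\sum_{\ell}\Psi(\xi_{\ell})\Big).
\end{align*}
Both are finite for each $t\in\mathcal{I}$, and $Q\geq1$. The next two propositions bound each of them in terms of the other.

\begin{prop}\label{prop:energy}
For all $t\in\mathcal{I}$, $Q(t)\leq C(\chi^{2}+J(t))$.
\end{prop}
\begin{IEEEproof}
Since $\mathcal{M}$ is symmetric,
\[
\ddt\Big(\frac{1}{2}r_{2}^{\top}\mathcal{M}r_{2}\Big)=r_{2}^{\top}\ddt(\mathcal{M}r_{2})-\frac{1}{2}r_{2}^{\top}\dot{\mathcal{M}}r_{2}.
\]
When (\ref{eq:closed}) and (\ref{eq:Pdot}) are substituted into $\rho\dot{V}$, the terms $r_{2}^{\top}h_{B}$ and $\zeta^{\top}(\beta\odot\sigma)$ cancel. By Lemma \ref{lem:h}, Young's inequality, and $y^{2}\leq Cy$,
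\[
r_{2}^{\top}\widetilde{h}+\frac{1}{2}r_{2}^{\top}(\lambda\mathcal{M}-\dot{\mathcal{M}})r_{2}\leq C(y+\|r_{2}\|^{2}).
\]
Therefore,
\begin{align}
\rho\dot{V}&\leq-\sum_{\ell}\kappa_{\ell}\zeta_{\ell}^{2}-k_{0}\sum_{\ell}\beta_{\ell}|s_{\ell}|\nonumber\\
&\quad+C\big(\|e\|+(1+\overline{d})\|r_{1}\|+\|r_{2}\|^{2}\big).\label{eq:Vdot}
\end{align}
The update law (\ref{eq:kappa}) is designed so that
\begin{equation}
\frac{\beta_{\ell}|s_{\ell}|}{\rho}=\frac{w_{\ell}}{k_{3}}\kappa_{\ell}\dot{\kappa}_{\ell}\geq\frac{\varepsilon}{2k_{3}}\ddt\kappa_{\ell}^{2}.\label{eq:key}
\end{equation}
By (\ref{eq:u}) and (\ref{eq:Mr}), $\|r_{2}(t_{0})\|\leq C\chi$. Together with $\xi_{\ell}(t_{0})<\frac{1}{2}$, this gives $V(t_{0})+\|\kappa(t_{0})\|^{2}\leq C\chi^{2}$. Dividing (\ref{eq:Vdot}) by $\rho$, integrating, and using (\ref{eq:y}) and (\ref{eq:key}) yields
\begin{multline*}
V(t)+c\|\kappa(t)\|^{2}+\int_{t_{0}}^{t}\frac{1}{\rho}\sum_{\ell}\kappa_{\ell}\zeta_{\ell}^{2}\,\mathrm{d}\tau\\
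\leq C\big(\chi^{2}+\chi\|\kappa(t)\|+J(t)\big).
\end{multline*}
Young's inequality absorbs the term $\chi\|\kappa(t)\|$. By Lemma \ref{lem:h} and Proposition \ref{prop:P},
\[
V\geq c\Big(\frac{\|r_{2}\|^{2}}{\rho}+\sum_{\ell}\Psi(\xi_{\ell})\Big)-C\chi.
\]
Since $J$ is nondecreasing, the resulting bound also holds for the maximum over $[t_{0},t]$.
\end{IEEEproof}

If every $\kappa_{\ell}$ were large, the dissipation integral in $Q$ would dominate $J$. However, the gains evolve separately, and some may stay small. The next proposition treats the directions on which the large gains do not act. It uses the classical virial identity of mechanics, projected onto those directions.

\begin{prop}\label{prop:virial}
For every $\theta\geq1$ and $t\in\mathcal{I}$,
\begin{equation}
J(t)\leq C\Big(\frac{Q(t)}{\theta}+(\theta^{2}+\chi)\sqrt{Q(t)}\Big),\label{eq:virial}
\end{equation}
where $C$ does not depend on $\theta$.
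\end{prop}
\begin{IEEEproof}
The gains are nondecreasing, so $[t_{0},t]$ splits into at most $p+1$ intervals on which the set $\mathcal{U}\triangleq\{\ell:\kappa_{\ell}>\theta\}$ is constant. Consider one such interval. Let $\mathcal{D}_{\mathcal{U}}$ consist of the rows of $\mathcal{D}$ indexed by $\mathcal{U}$. Let $\Pi$ be the orthogonal projector onto $\ker\mathcal{D}_{\mathcal{U}}$, with $\Pi=I_{nN}$ if $\mathcal{U}$ is empty. The matrix $\mathcal{D}_{\mathcal{U}}$ is injective on the orthogonal complement of its kernel, and there are finitely many possible sets $\mathcal{U}$. Hence,
\begin{equation}
\|r_{2}-\Pi r_{2}\|^{2}\leq C\sum_{\ell\in\mathcal{U}}\zeta_{\ell}^{2}\leq\frac{C}{\theta}\sum_{\ell}\kappa_{\ell}\zeta_{\ell}^{2}.\label{eq:proj}
\end{equation}

Define $x\triangleq\Pi r_{1}$ and $Z\triangleq x^{\top}\mathcal{M}r_{2}/\rho$. Since $\|x\|\leq y\leq C\rho$ and $\rho\leq1$,
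\begin{equation}
|Z|\leq C\|r_{2}\|\leq C\sqrt{Q(t)}.\label{eq:Z}
\end{equation}
Moreover, $\dot{x}=\Pi r_{2}-k_{2}x$, and $(\mathcal{D}x)_{\ell}=0$ for $\ell\in\mathcal{U}$. Differentiating $Z$ along (\ref{eq:closed}) and rearranging gives
\begin{align*}
r_{2}^{\top}\mathcal{M}r_{2}&=\rho\dot{Z}+(r_{2}-\Pi r_{2})^{\top}\mathcal{M}r_{2}+(k_{2}-\lambda)x^{\top}\mathcal{M}r_{2}\\
&\quad-x^{\top}(h_{B}+\widetilde{h})+\sum_{\ell\notin\mathcal{U}}(\mathcal{D}x)_{\ell}(\kappa_{\ell}\zeta_{\ell}+\beta_{\ell}\sigma_{\ell}).
\end{align*}
Only indices with $\kappa_{\ell}\leq\theta$ appear in the last sum. Thus, by Lemma \ref{lem:h},
\begin{align}
c\|r_{2}\|^{2}&\leq\rho\dot{Z}+C\|r_{2}\|\big(\|r_{2}-\Pi r_{2}\|+\theta y\big)\nonumber\\
&\quad+Cy\Big(\chi+\sum_{\ell\notin\mathcal{U}}\beta_{\ell}\Big).\label{eq:vir1}
\end{align}

Let $\ell\notin\mathcal{U}$. If $\xi_{\ell}\leq\frac{1}{2}$, then $\beta_{\ell}\leq\theta+4$. Otherwise, $\beta_{\ell}\leq2\beta_{\ell}\xi_{\ell}=2\kappa_{\ell}\dot{\kappa}_{\ell}/k_{3}$. In both cases,
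\begin{equation}
\beta_{\ell}\leq\theta+4+\frac{1}{k_{3}}\ddt\kappa_{\ell}^{2}.\label{eq:smallbeta}
\end{equation}
Applying Young's inequality, (\ref{eq:proj}), (\ref{eq:smallbeta}), and $y\leq C\rho\leq C$ to (\ref{eq:vir1}) yields
\begin{align*}
c\frac{\|r_{2}\|^{2}}{\rho}&\leq\dot{Z}+\frac{C}{\theta\rho}\sum_{\ell}\kappa_{\ell}\zeta_{\ell}^{2}\\
&\quad+C(\theta^{2}+\chi)\frac{y}{\rho}+C\sum_{\ell\notin\mathcal{U}}\ddt\kappa_{\ell}^{2}.
\end{align*}
Now integrate over the interval. The first term contributes at most $C\sqrt{Q(t)}$ by (\ref{eq:Z}). The second contributes at most $CQ(t)/\theta$. The third contributes at most $C(\theta^{2}+\chi)\sqrt{Q(t)}$ by (\ref{eq:y}). The fourth contributes at most $C\theta^{2}$, because $\kappa_{\ell}\leq\theta$ for $\ell\notin\mathcal{U}$. Summing over the intervals and using $Q\geq1$ gives (\ref{eq:virial}).
\end{IEEEproof}

\begin{thm}\label{thm:main}
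Let Assumptions \ref{as:agents}--\ref{as:graph} hold, and let $\rho$ and the design constants satisfy (\ref{eq:rho}) and (\ref{eq:gains}). Apply the controller (\ref{eq:u})--(\ref{eq:kappa}) to (\ref{eq:agent}) in the edge form, or in the node form if $M_{i}\equiv I_{n}$ for all $i$. Then every maximal solution is complete. For each $R>0$, there is a constant $C$, independent of $t_{0}$, $d$, $k_{4}$, and $\hat{\nu}(t_{0})$, such that all solutions with $\|e(t_{0})\|+\|\dot{e}(t_{0})\|\leq R$ have the following properties, where $\chi$ is given by (\ref{eq:chi}).
\begin{enumerate}
\item The bounds (\ref{eq:envelope}) and $\|z(t)\|\leq C\chi\sqrt{\rho(t)}$ hold for all $t\geq t_{0}$.
\item The input is Lipschitz in time, and
\[
\|\kappa\|+\|\hat{\nu}\|+\|u\|\leq C\chi,\qquad\|\beta\|+\|\dot{u}\|\leq C\chi^{3}.
\]
\item As $t\to\infty$, $z\to0$ and $\xi\to0$, and $\kappa$ and $\beta$ converge to a common limit $\kappa_{\infty}$ with $\|\kappa_{\infty}\|\leq C\chi$.
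\item If, in addition, $k_{4}\geq C(1+\overline{d})$, then for all $t\geq t_{0}$,
\[
\|z(t)\|\leq C\sqrt{\|z(t_{0})\|^{2}+k_{4}\|z(t_{0})\|}\,\sqrt{\rho(t)}.
\]
\end{enumerate}
In particular, for $\rho(t)=\mathrm{e}^{-\mu(t-t_{0})}$ and every initial condition, $e$ and $\dot{e}$ converge exponentially at rate $\mu$, and $z$ converges exponentially at rate $\mu/2$.
\end{thm}
\begin{IEEEproof}
Combining Propositions \ref{prop:energy} and \ref{prop:virial} gives a constant $C_{1}\geq1$, independent of $\theta$, such that
\[
Q\leq C_{1}\Big(\chi^{2}+\frac{Q}{\theta}+(\theta^{2}+\chi)\sqrt{Q}\Big)
\]
on $\mathcal{I}$. Selecting $\theta=2C_{1}$ and using $\chi\geq1$ yields $Q\leq C(\chi^{2}+\chi\sqrt{Q})$. Solving this quadratic inequality and using (\ref{eq:virial}) again gives
\begin{equation}
Q(t)+J(t)\leq C\chi^{2},\qquad t\in\mathcal{I}.\label{eq:Qbound}
\end{equation}
By the definition of $Q$ and the identity $(1-\xi_{\ell})^{-1}=1+\sqrt{2\Psi(\xi_{\ell})}$,
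\begin{equation}
\|\kappa\|\leq C\chi,\quad\|r_{2}\|\leq C\chi\sqrt{\rho},\quad\frac{1}{1-\xi_{\ell}}\leq C\chi.\label{eq:three}
\end{equation}
Then (\ref{eq:Mr}) gives $\|v\|\leq C\chi$, and (\ref{eq:u}) gives $\|\hat{\nu}\|+\|u\|\leq C\chi$. If $t_{1}$ were finite, these bounds, (\ref{eq:basic}), and Lemma \ref{lem:apriori} would confine the solution to a compact subset of the domain of the closed loop. Hence, $\mathcal{I}=[t_{0},\infty)$, and property 1 follows from Lemma \ref{lem:apriori} and (\ref{eq:three}).

By (\ref{eq:beta}) and (\ref{eq:three}), $\|\beta\|\leq C\chi^{3}$, so (\ref{eq:vdot}) gives $\|\dot{v}\|\leq C\chi^{3}$. Since $\|\ddot{q}_{i}\|\leq C\chi$, Assumption \ref{as:agents} gives $\|\ddt g_{i}^{+}\|\leq C\chi$. Therefore, the locally absolutely continuous input satisfies $\|\dot{u}\|\leq C\chi^{3}$, which proves property 2.

To prove property 3, note that $\kappa$ is monotone and bounded, so it has a limit $\kappa_{\infty}$. By (\ref{eq:basic}), (\ref{eq:y}), and (\ref{eq:Qbound}), the functions $\xi_{\ell}$, $y/\rho$, and $\|r_{2}\|^{2}/\rho$ are integrable on $[t_{0},\infty)$. The functions $\psi(\xi_{\ell})$ and $\Psi(\xi_{\ell})$ are also integrable, because $\xi_{\ell}$ stays away from $1$. The state $z$ is bounded and square integrable, and it is Lipschitz by (\ref{eq:r}), (\ref{eq:closed}), and Lemma \ref{lem:h}. Thus, $z\to0$ by Barbalat's lemma. The function $V$ is bounded below, and (\ref{eq:Vdot}) bounds $\dot{V}$ above by an integrable function, so $V$ converges. Since $V$ is itself integrable, $V\to0$.

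It remains to show that the indefinite part of $V$ is asymptotically non-negative. Fix $\Delta>0$ and average (\ref{eq:closed}) over $[t,t+\Delta]$. Since $z\to0$, $\kappa\to\kappa_{\infty}$, and $\psi(\xi_{\ell})$ is integrable,
\[
\frac{1}{\Delta}\int_{t}^{t+\Delta}\big(h_{B}-\mathcal{D}^{\top}(\kappa_{\infty}\odot\sigma)\big)\,\mathrm{d}\tau\to0
\]
as $t\to\infty$. The average of $h_{B}$ is within $C\chi\Delta$ of $h_{B}(t)$, and the average of $\sigma$ lies in $[-1,1]^{p}$. Because $\Delta$ is arbitrary,
\begin{equation}
\min_{\vartheta\in[-1,1]^{p}}\big\|h_{B}(t)-\mathcal{D}^{\top}(\kappa_{\infty}\odot\vartheta)\big\|\to0.\label{eq:average}
\end{equation}
Since $r_{1}/\rho$ is bounded and $s=\mathcal{D}r_{1}$, it follows that
\[
\frac{r_{1}^{\top}h_{B}}{\rho}\leq\sum_{\ell}\frac{\kappa_{\ell}|s_{\ell}|}{\rho}+o(1).
\]
Using (\ref{eq:P}) and (\ref{eq:V}) then yields $\varepsilon\sum_{\ell}\Psi(\xi_{\ell})\leq V+o(1)$. Thus, $\xi\to0$ and $\beta\to\kappa_{\infty}$, which proves property 3.

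To prove property 4, let $V_{1}\triangleq V+C_{2}\|e\|/\rho$, where $C_{2}(k_{1}-\mu)$ equals the constant $C$ in (\ref{eq:Vdot}). Using (\ref{eq:basic}), (\ref{eq:edot}), and Lemma \ref{lem:rank} yields
\[
\rho\dot{V}_{1}\leq-\big(ck_{4}-C(1+\overline{d})\big)\big(\|r_{1}\|+\|r_{2}\|^{2}\big).
\]
Likewise, (\ref{eq:P}) gives $P\geq(ck_{4}-C(1+\overline{d}))\|r_{1}\|$. Consequently, if $k_{4}/(1+\overline{d})$ exceeds a constant, then $V_{1}$ is nonincreasing and $\rho V_{1}\geq c(y+\|r_{2}\|^{2})\geq c\|z\|^{2}$. Since $\Psi(\xi)\leq\xi$ on $[0,\frac{1}{2}]$, the initial value satisfies $V_{1}(t_{0})\leq C(\|z(t_{0})\|^{2}+k_{4}\|z(t_{0})\|)$. Property 4 follows.
\end{IEEEproof}

\begin{rem}
The conditions in (\ref{eq:gains}) relate the design constants only to one another. One controller therefore serves all initial conditions, graphs, and agents that satisfy the assumptions. The bounds in (\ref{eq:envelope}) contain no term that depends on $M_{i}$, $f_{i}$, $d_{i}$, or the subsequent motion of the target. Property 4 has the form of the estimate in \cite[Theorem 1]{Nino}, and it is the only property that requires a gain to dominate the uncertainty.
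\end{rem}

\begin{rem}
Measurement noise and delays are not covered by Theorem \ref{thm:main}. Although the gains are bounded, the ratio (\ref{eq:xi}) becomes sensitive to measurement errors as $\rho\to0$. The envelope $\rho(t)=\rho_{\infty}+(1-\rho_{\infty})\mathrm{e}^{-\mu(t-t_{0})}$, with $\rho_{\infty}\in(0,1)$, avoids a vanishing denominator and satisfies (\ref{eq:rho}). For this choice, the error bounds decay exponentially to a level set by $\rho_{\infty}$, and $z$ still converges to zero by property 3.
\end{rem}

\section{Sharpness}

Three analytical examples show that the main features of Theorem \ref{thm:main} cannot be improved or removed. The first concerns the size of the limiting gains.

\begin{prop}\label{prop:lower}
Let one entry of $d$ equal $\overline{d}\sin t$, and let the other entries be zero. Then the limit in Theorem \ref{thm:main} satisfies $\|\kappa_{\infty}\|\geq c\overline{d}-C$. The same lower bound holds for $\|\beta\|$ if (\ref{eq:u}) and (\ref{eq:nu}) are run with any constant gains for which $z\to0$.
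\end{prop}
\begin{IEEEproof}
The definition of $h_{B}$ gives $\limsup_{t\to\infty}\|h_{B}\|\geq c\overline{d}-C$, whereas (\ref{eq:average}) gives $\limsup_{t\to\infty}\|h_{B}\|\leq\|\mathcal{D}\|\|\kappa_{\infty}\|$. For constant gains and $z\to0$, the derivation of (\ref{eq:average}) applies with $\beta$ in place of $\kappa_{\infty}$.
\end{IEEEproof}

Thus, the self-tuned gains have the same order in $\overline{d}$ as the best gains chosen with knowledge of $\overline{d}$. The other two examples use one pinned agent with
\begin{equation}
\ddot{q}_{1}=-k_{1}\dot{q}_{1}+u_{1}+d_{1},\qquad n=1,\qquad q_{0}\equiv0,\label{eq:example}
\end{equation}
for which $\dot{s}=-u_{1}-d_{1}$. The next result shows that the controller cannot enforce a faster-than-exponential envelope with bounded gains.

\begin{prop}
Apply (\ref{eq:u})--(\ref{eq:kappa}) to (\ref{eq:example}) with $d_{1}\equiv0$ and $s(t_{0})\neq0$. Let $\rho$ be any positive, nonincreasing, continuously differentiable function with $\rho(t_{0})=1$. If a complete solution satisfies $\beta\leq\overline{\beta}<\infty$, then $\inf_{t\geq t_{0}}\rho(t)\mathrm{e}^{2\overline{\beta}(t-t_{0})}>0$.
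\end{prop}
\begin{IEEEproof}
The closed loop is $\ddot{s}=-\kappa(\dot{s}+k_{2}s)-\beta\sigma$. Let
\[
Y\triangleq\tfrac{1}{2}\dot{s}^{2}+\tfrac{1}{2}k_{2}\kappa s^{2}+\kappa|s|+w_{1}\rho\Psi(\xi).
\]
Since $\dot{\kappa}\geq0$, $\dot{\rho}\leq0$, and $\Psi(\xi)\leq\xi\psi(\xi)$, differentiating gives $\dot{Y}\geq-\kappa\dot{s}^{2}\geq-2\overline{\beta}Y$. Hence, $Y(t)\geq Y(t_{0})\mathrm{e}^{-2\overline{\beta}(t-t_{0})}$, where $Y(t_{0})>0$.

Because $1\leq\kappa\leq\beta\leq\overline{\beta}$ and $|s|\leq w_{1}\rho$, the closed-loop equation shows that $\dot{s}$ and $\ddot{s}$ are bounded. Landau's inequality on $[t,\infty)$ then gives $\dot{s}(t)^{2}\leq4w_{1}\rho(t)\|\ddot{s}\|_{\mathcal{L}_{\infty}}$. Together with $\Psi(\xi)\leq\overline{\beta}$, this bounds $Y$ by a constant multiple of $\rho$, and the claim follows.
\end{IEEEproof}

The last result explains why the update law depends explicitly on time.

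\begin{prop}\label{prop:autonomous}
Apply (\ref{eq:u}) and (\ref{eq:nu}) to (\ref{eq:example}) with $q_{1}(t_{0})=\dot{q}_{1}(t_{0})=\hat{\nu}_{1}(t_{0})=0$. Let the gains be generated from the errors by any time-invariant law that remains at its initial state while $e\equiv0$, and suppose that complete solutions exist. Then, for some $\overline{d}$, no function that tends to zero bounds $|e(t)|$ for all solutions and all disturbances with bound $\overline{d}$.
\end{prop}
\begin{IEEEproof}
Let $d_{*}$ be smooth and compactly supported in $(t_{0},\infty)$, with $\max|\dot{d}_{*}|>|\beta(t_{0})|$. If $e\equiv0$ for $d_{1}=d_{*}$, then $u_{1}=-d_{*}$ and $|\dot{u}_{1}|\leq|\beta(t_{0})|$, which is a contradiction. Thus, some solution has $e(t_{*})\neq0$ at some time $t_{*}$. For any $T>0$, the disturbance $d_{*}(t-T)$ has the same bounds. By time invariance, it admits a solution that rests until $t_{0}+T$ and has the error $e(t_{*})$ at time $t_{*}+T$.
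\end{IEEEproof}

The same pulse shows that zero error is not an equilibrium of the developed closed loop when $k_{4}<\max|\dot{d}_{*}|$. A bound that vanishes with the initial error therefore needs a gain hypothesis such as the one in property 4.

\section{Conclusion}

A self-tuning distributed RISE controller was shown to achieve global exponential target tracking at a selected rate on fixed, connected, undirected graphs with a pinned agent. The result assumes exact relative measurements and the smoothness and boundedness in Assumptions \ref{as:agents} and \ref{as:target}, but no bound and no graph eigenvalue needs to be known. The inputs are Lipschitz, the gains converge to limits of optimal order in the disturbance bound, and the edge form admits unknown configuration-dependent inertia matrices. The analysis replaces the non-negativity of the $P$-function by two coupled integral estimates. Measurement noise, directed graphs, and unknown velocity-dependent input gains are not addressed.

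\end{document}
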